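\documentclass[a4paper,prl,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\oomega}{\boldsymbol{\omega}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\Ntot}{N_{\mathrm{total}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{An elementary recovery guarantee for Fourier-based classical surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trained quantum re-uploading model can be replaced by a Fourier series fitted to
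measurements on a grid of $T$ inputs. Schreiber, Eisert and Meyer stated a number of
measurements that makes this classical surrogate uniformly accurate, with an argument based on
transportation-cost inequalities. Here we give a short proof that uses only Hoeffding's lemma,
Parseval's identity and the inequalities of Cauchy--Schwarz and Markov. The original statement
needs a correction: we show that it fails for a two-qubit model at extremely small failure
probabilities. Our proof gives the original count, constants included, for every model whose
frequencies do not fill a box, and for all models when $T\geq27$ and the allowed failure
probability is at least $10^{-50}$. In every remaining case it gives that count times at most
$1+2/T$. For a fixed number of data features, the same proof lowers the cost from order $T^2$
to order $T\log T$.
\end{abstract}

\maketitle

A \emph{quantum learning model} normally needs a quantum computer for each prediction it
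makes. Schreiber, Eisert and Meyer~\cite{SEM} proposed to remove this need by converting the
trained model into a \emph{classical surrogate}, a classical function that is close to it on
every input. For re-uploading models~\cite{PerezSalinas}, their protocol measures the model on
a grid and applies a discrete Fourier transform. Related work has studied random Fourier
features~\cite{Landman,Hernicht} and more general shadow models~\cite{Jerbi}.

The main theorem of Ref.~\cite{SEM}, its Proposition~1, says how many measurements the
protocol needs. The argument there controls the $\ell_1$-error of the Fourier coefficients
through Pinsker's inequality, tensorization of transportation-cost inequalities, concentration
of Lipschitz functions and a union bound over sign patterns. In this work, we bound a single
moment of the error function instead. This is simpler, and on large grids it gives a much
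stronger estimate. We also show that the theorem is false in an extreme range of its
parameters, so what we prove is a slightly corrected version of it.

The tools are classical. We pass from moments to the supremum with Nikolskii's inequality and
include its standard short proof~\cite{Nikolskii,NesselWilmes}. Bounds on suprema of random
trigonometric polynomials go back to Salem, Zygmund and Kahane~\cite{SalemZygmund,Kahane}, and
Nikolskii's inequality has been used for this purpose before, for example with Gaussian
coefficients in Ref.~\cite{Ling}. Apart from Ref.~\cite{SEM}, the closest result we know for
quantum circuits is that of Huerta Alderete \emph{et al.}~\cite{Sensing}. For one input
variable and constant confidence, they reach uniform accuracy $\epsilon$ with
$O(\epsilon^{-2}\log^3T)$ measurements at each of $T$ grid points. Our contribution is to apply
the moment argument to the surrogation protocol with explicit constants, and to give the
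counterexample.

\emph{Classical surrogates.}
We use the notion of Ref.~\cite{SEM}, specialized to real outputs.
\begin{definition}[Classical surrogate]\label{def:surrogate}
A class of quantum learning models $f\colon\bbR^d\to\bbR$ has \emph{classical surrogates} if
an efficient procedure turns any of its members $f$, given $\epsilon>0$ and $\delta\in(0,1)$,
into a classical model $g$ with
\begin{align}\label{eqn:surrogate}
    \bbP\Big[\sup_{\xx\in\bbR^d}|f(\xx)-g(\xx)|\leq\epsilon\Big]\geq1-\delta.
\end{align}
\end{definition}

\emph{Variational re-uploading models.}
These models have the form $f(\xx)=\langle0|U^\dagger(\xx)MU(\xx)|0\rangle$ with a bounded
observable $M\neq0$. The circuit $U(\xx)$ consists of trained unitaries and encoding gates
$e^{-ix_rH}$, where each generator $H$ has integer eigenvalue differences. Expanding the
encoding gates in their eigenbases gives~\cite{VidalTheis,SchuldSwekeMeyer}
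\begin{align}
    f(\xx)=g_{\cc}(\xx):=\sum_{\oomega\in\Omega}c_{\oomega}e^{-i\oomega\xx}
\end{align}
for a finite set $\Omega\subset\mathbb{Z}^d$ that is determined by the encoding. The
frequencies are the differences of sums of eigenvalues, so $0\in\Omega$ and $\Omega=-\Omega$.
One invocation of the model at $\xx$ returns an independent sample with mean $f(\xx)$ and
absolute value at most $\norm{M}_\infty$.

\emph{Fourier-based classical surrogates.}
Let $n_r=\max_{\oomega\in\Omega}|\omega_r|$, $T_r=2n_r+1$ and $T=\prod_{r=1}^dT_r$. Then
$\Omega$ lies in the box $\prod_r\{-n_r,\dots,n_r\}$, which has $T$ elements. Features with
$n_r=0$ play no role and are discarded. We can thus assume $d\geq1$ and $T\geq3^d$. (If no
feature is left, the claim~\eqref{eqn:original} below is Hoeffding's inequality.)

The protocol of Ref.~\cite{SEM} uses the product grid $\xx_1,\dots,\xx_T\in[0,2\pi)^d$ with
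spacing $2\pi/T_r$ in direction $r$. It averages $N$ samples at $\xx_j$ to obtain $\hat y_j$
and returns $g_{\cc_*}$, where
\begin{align}
    \cc_*=\operatorname*{argmin}_{\cc'}\norm{A\cc'-\hat\yy}_2^2,
    \qquad A_{j,\oomega}=e^{-i\oomega\xx_j}.
\end{align}
This takes $\Ntot=TN$ invocations. Proposition~1 of Ref.~\cite{SEM} asserts that
Eq.~\eqref{eqn:surrogate} holds with
\begin{align}\label{eqn:original}
    \Ntot=\frac{2T\norm{M}_\infty^2}{\epsilon^2}\,\Gamma,
    \qquad\Gamma:=\log\frac1\delta+T\log2.
\end{align}
For the same protocol and the same models, we prove the following.

\begin{proposition}\label{prop:recovery}
For all $\epsilon>0$ and $\delta\in(0,1)$, the surrogate $g_{\cc_*}$ satisfies
Eq.~\eqref{eqn:surrogate} whenever
\begin{align}\label{eqn:corrected}
    \Ntot\geq\frac{2(|\Omega|+2)\norm{M}_\infty^2}{\epsilon^2}\,\Gamma.
\end{align}
If $2T\Gamma^d\leq2^T$, then $|\Omega|+2$ can be replaced by $|\Omega|$.
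\end{proposition}
\begin{proof}
The details are in Appendix~\ref{app:recovery}. At each input, the error is a weighted sum of
independent samples, so Hoeffding's lemma bounds its $2k$-th moment. The $k$-th power of the
error has at most $k^dT$ frequencies, so passing to the supremum costs only a factor $k^dT$.
Markov's inequality then gives
\begin{align}\label{eqn:tail}
    \bbP\big[\norm{g_{\cc_*}-f}_\infty>\epsilon\big]\leq2Ts^de^{-s}
\end{align}
whenever $s:=\Ntot\epsilon^2/(2|\Omega|\norm{M}_\infty^2)\geq1$. Both claims follow by
inserting the number of invocations.
\end{proof}

Both $|\Omega|$ and $T$ are odd. Hence $|\Omega|+2\leq T$ unless $\Omega$ is the whole box,
and we recover the count~\eqref{eqn:original} for all $\epsilon$ and $\delta$. If $\Omega$ is
the whole box, we recover it when $2T\Gamma^d\leq2^T$. For fixed $d$, this allows $\delta$ to
be doubly exponentially small in $T$. It covers all $T\geq27$ and $\delta\geq10^{-50}$ (see
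Appendix~\ref{app:constants}). In the remaining cases, Eq.~\eqref{eqn:corrected} exceeds
Eq.~\eqref{eqn:original} by the factor $1+2/T$. Some correction is unavoidable:

\begin{proposition}\label{prop:counter}
There are a two-qubit model with $\Omega=\{-1,0,1\}^2$ and parameters $\epsilon,\delta$ for
which the protocol with exactly the count~\eqref{eqn:original} violates
Eq.~\eqref{eqn:surrogate}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}, which also locates the faulty step in Ref.~\cite{SEM}. The
proof of Proposition~\ref{prop:recovery} does not depend on it.
\end{proof}

On large grids, far fewer invocations are enough. As $s^de^{-s/2}\leq(2d/e)^d\leq d^d$,
Eq.~\eqref{eqn:tail} shows that
\begin{align}\label{eqn:nearlinear}
    \Ntot\geq\frac{4|\Omega|\norm{M}_\infty^2}{\epsilon^2}
    \Big(\log\frac{2T}{\delta}+d\log d\Big)
\end{align}
suffices. The classical work is polynomial in $T$ and $N$. The protocol is therefore
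efficient in the setting of Ref.~\cite{SEM}, where $d$ is fixed and the $n_r$ grow
polynomially with the size of the circuit~\cite{Caro}.

\emph{Conclusion.}
One moment estimate shows that Fourier-based surrogates are uniformly accurate, at a cost that
is nearly linear in the size of the grid. The count of Ref.~\cite{SEM} is not valid for all
parameters, but it becomes so when its leading factor $T$ is replaced by $T+2$. We have not
determined exactly which full boxes with $2T\Gamma^d>2^T$ need a correction. In particular,
our counterexample has two features, and we leave open whether one exists with a single
feature.

\clearpage
\setcounter{secnumdepth}{2}
\onecolumngrid
\appendix

\section{Recovery guarantees}\label{app:recovery}

We use Hoeffding's lemma~\cite{Hoeffding}: a random variable $Y\in[-B,B]$ obeys
$\bbE\,e^{\lambda(Y-\bbE Y)}\leq e^{\lambda^2B^2/2}$ for all real $\lambda$. Throughout,
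$B=\norm{M}_\infty$, and $\int$ denotes the average over $[0,2\pi)^d$. We begin with the
inequality that turns moments into a supremum.

\begin{lemma}[Nikolskii's inequality~\cite{Nikolskii,NesselWilmes}]\label{lem:nikolskii}
A real trigonometric polynomial $h$ with frequencies in $\Omega$ satisfies
$\norm{h}_\infty^{2k}\leq k^dT\int h^{2k}$ for every integer $k\geq1$.
\end{lemma}
\begin{proof}
The polynomial $h^k$ has at most $\prod_r(2kn_r+1)\leq k^dT$ nonzero Fourier coefficients
$a_{\oomega}$. By Cauchy--Schwarz and Parseval,
$\norm{h^k}_\infty^2\leq(\sum|a_{\oomega}|)^2\leq k^dT\sum|a_{\oomega}|^2=k^dT\int h^{2k}$.
\end{proof}

\begin{proof}[Proof of the tail bound~\eqref{eqn:tail}]
Let $h=g_{\cc_*}-f$ and $\eta_j=\hat y_j-f(\xx_j)$. Two distinct frequencies differ in some
coordinate $r$ by a nonzero integer of modulus less than $T_r$. Summing a geometric series in
that coordinate gives $A^\dagger A=T\bbI$. Hence $\cc_*-\cc=A^\dagger\eeta/T$, that is,
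\begin{align}\label{eqn:weights}
    h(\xx)=\langle\ww(\xx),\eeta\rangle,\qquad
    \ww(\xx):=\frac1TA\,(e^{i\oomega\xx})_{\oomega\in\Omega},\qquad
    \norm{\ww(\xx)}_2^2=\frac{|\Omega|}{T}.
\end{align}
The vector $\ww(\xx)$ is real because $\Omega=-\Omega$. So $h(\xx)$ is a real combination of
independent centered samples, in which each of the $N$ samples at $\xx_j$ has weight
$w_j(\xx)/N$. Hoeffding's lemma gives
\begin{align}
    \bbE\,e^{\lambda h(\xx)}\leq e^{\lambda^2\sigma^2/2},\qquad
    \sigma^2:=\frac{|\Omega|B^2}{TN}=\frac{\epsilon^2}{2s}.
\end{align}
Let $k=\lfloor s\rfloor\geq1$ and $V=h(\xx)/(\sigma\sqrt{2k})$. From $|V|\leq e^{|V|-1}$ we get
\begin{align}
    \bbE\,V^{2k}\leq e^{-2k}\,\bbE\big[e^{2kV}+e^{-2kV}\big]\leq2e^{-k}.
\end{align}
Since $h(\xx)^2/\epsilon^2=(k/s)V^2$, Markov's inequality and Lemma~\ref{lem:nikolskii} yield
\begin{align}
    \bbP\big[\norm{h}_\infty>\epsilon\big]
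    \leq k^dT\int\bbE\,(h/\epsilon)^{2k}
    \leq2Ts^{-k}\,k^{k+d}e^{-k}
    \leq2Ts^de^{-s}.
\end{align}
The last step holds because $t^{k+d}e^{-t}$ increases on $[0,k+d]$ and $k\leq s\leq k+d$.
\end{proof}

This completes the probabilistic argument, and it already gives Eq.~\eqref{eqn:nearlinear}. To
put the result in the form used in Ref.~\cite{SEM}, we only have to compare the prefactor with
$2^T$.

\begin{lemma}\label{lem:prefactor}
For integers $d\geq1$ and $T\geq3^d$ and all $s>0$, we have $2Ts^d\leq2^Te^{2s/(T+2)}$.
\end{lemma}
\begin{proof}
The maximum of $s^de^{-2s/(T+2)}$ is $a^d$ with $a=d(T+2)/(2e)$, so we need $2Ta^d\leq2^T$.
The logarithmic derivative of the left side in $T$ is at most $(d+1)/T\leq2/3<\log2$, so it
suffices to take $T=3^d$. For $d=1$ and $d=2$, the claim reads $15/e\leq8$ and
$18(11/e)^2\leq512$, and both are true. For $d\geq3$, we have $2T\leq4^d$ and
$a\leq d\,3^{d-1}\leq4^d$, so $2Ta^d\leq2^{2d(d+1)}\leq2^{3^d}$.
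\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
Note that $2^Te^{-\Gamma}=\delta$ and $\Gamma\geq3^d\log2\geq d\geq1$.
Equation~\eqref{eqn:corrected} gives $s\geq(1+2/|\Omega|)\Gamma\geq(1+2/T)\Gamma$. By
Eq.~\eqref{eqn:tail} and Lemma~\ref{lem:prefactor}, the failure probability is at most
\begin{align}
    2Ts^de^{-s}\leq2^Te^{-sT/(T+2)}\leq2^Te^{-\Gamma}=\delta.
\end{align}
With $|\Omega|$ in place of $|\Omega|+2$, we have $s\geq\Gamma$. As $s^de^{-s}$ decreases for
$s\geq d$, the failure probability is at most $2T\Gamma^de^{-\Gamma}$. This is at most
$\delta$ if $2T\Gamma^d\leq2^T$.
\end{proof}

\section{Discussion of the constants}\label{app:constants}

We first check that $2T\Gamma^d\leq2^T$ whenever $T\geq27$ and $\delta\geq10^{-50}$. In this
range $\Gamma\leq a:=115.2+T\log2$. We may replace $d$ by $\max\{d,3\}$, which preserves
$T\geq3^d$. As in Lemma~\ref{lem:prefactor}, it then suffices to verify $2Ta^d\leq2^T$ at
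$T=3^d$. For $d=3$, this follows from $54\cdot134^3<2^{27}$. For $d\geq4$, it follows from
$a\leq4^d$ as before.

For the grids $T=3$ and $T=5$, the factor $1+2/T$ can be lowered to $4/3$ by the standard
Gaussian linearization used in Ref.~\cite{HKZ}. By Eq.~\eqref{eqn:weights},
$\norm{h}_\infty\leq\norm{\eeta}_2$. With an independent standard normal variable $Z$,
Hoeffding's lemma gives
\begin{align}
    \bbE\,e^{3N\eta_j^2/(8B^2)}=\bbE\,e^{\sqrt{3N}\,Z\eta_j/(2B)}\leq\bbE\,e^{3Z^2/8}=2.
\end{align}
Multiplying over $j$ and applying Markov's inequality, we find
$\bbP[\norm{h}_\infty>\epsilon]\leq2^Te^{-3N\epsilon^2/(8B^2)}$. Thus $4/3$ times the
count~\eqref{eqn:original} suffices for all parameters. A reader who is content with this
constant and with the quadratic dependence on $T$ needs only Eq.~\eqref{eqn:weights} and this
paragraph.

\section{Counterexample to the uncorrected count}\label{app:counter}

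Equation~(A31) of Ref.~\cite{SEM} infers $\norm{A^{-1}\eeta}_1=\norm{\eeta}_1/\sqrt T$ from
the singular values of $A$. This identity is true for the $\ell_2$-norm but false for the
$\ell_1$-norm: for $\eeta=(1,0,\dots,0)$, its two sides are $1$ and $1/\sqrt T$. We now show
that no other argument can give Eq.~\eqref{eqn:original} for all parameters. The Gaussian
estimate below is a crude form of Hotelling's tube argument~\cite{Hotelling}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $U(\xx)=e^{-ix_1X/2}\otimes e^{-ix_2X/2}$ and $M=X\otimes\bbI$, where $X$ is the Pauli
matrix. This encoding has $\Omega=\{-1,0,1\}^2$ and $T=9$. As $M$ commutes with $U(\xx)$,
every sample is a uniformly random sign. For integers $u\geq4$ and $N\geq1$, put
\begin{align}
    \epsilon=u/\sqrt N,\qquad\delta=2^9e^{-u^2/2}<1.
\end{align}
Then Eq.~\eqref{eqn:original} prescribes exactly $N$ samples per grid point. By
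Eq.~\eqref{eqn:weights}, the protocol fails if $\sqrt N\eeta$ lies in the open set
\begin{align}
    F_u=\{\zz\in\bbR^9:\langle\ww(\xx),\zz\rangle>u\text{ for some }\xx\}.
\end{align}
By the central limit theorem, the lower limit of the failure probability as $N\to\infty$ is at
least $\bbP[\ZZ\in F_u]$, where $\ZZ$ is standard normal in $\bbR^9$. It remains to find $u$
with $\bbP[\ZZ\in F_u]>\delta$.

The $\ww(\xx)$ are unit vectors, and $A^\dagger A=9\bbI$ gives
$\langle\ww(\xx),\ww(\xx')\rangle=\kappa(x_1-x_1')\kappa(x_2-x_2')$ with
$\kappa(t)=(1+2\cos t)/3\in[-1/3,1]$. Let $\xx$ range over the $u^2$ points of the grid with
spacing $2\pi/u$. Since $\kappa(2\pi/u)\geq1/3$, the vectors $\ww,\ww'$ of two distinct points
have inner product at most $\kappa(2\pi/u)$. Hence
\begin{align}
    \norm{\ww-\ww'}_2^2\geq2-2\kappa(2\pi/u)=\frac83\sin^2\frac\pi u\geq\frac{32}{3u^2}.
\end{align}
To each of these vectors, attach the half-cylinder
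\begin{align}
    C_{\ww}=\{t\ww+\zz:\ t>u,\ \zz\perp\ww,\ \norm{\zz}_2\leq1\}\subset F_u.
\end{align}
The half-cylinders are disjoint. Indeed, a common point would give
$\norm{t\ww-t'\ww'}_2\leq2$ for some $t,t'>u$, whereas
$\norm{t\ww-t'\ww'}_2^2=(t-t')^2+tt'\norm{\ww-\ww'}_2^2>4$. Each has Gaussian measure
$p\,\bbP[Z_1>u]$, where $p>0$ is the standard Gaussian measure of the unit ball in $\bbR^8$.
Therefore
\begin{align}
    \bbP[\ZZ\in F_u]\geq u^2p\,\bbP[Z_1>u]\sim\frac{p\,u}{\sqrt{2\pi}}\,e^{-u^2/2}
    \qquad(u\to\infty).
\end{align}
This exceeds $2^9e^{-u^2/2}$ for large $u$. Fix such a $u$ and then take $N$ large enough.
\end{proof}

The example has $f=0$, but this is inessential. Replace $M$ by
$X\otimes\bbI+\gamma|00\rangle\langle00|$, rescaled to unit norm. Then $f$ is proportional to
$\gamma\cos^2(x_1/2)\cos^2(x_2/2)$, and all nine of its Fourier coefficients are nonzero for
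$\gamma>0$. With $u$ and $N$ fixed as above, the law of $\eeta$ converges weakly to the
previous one as $\gamma\to0$. The set of $\eeta$ on which the protocol fails is open, so the
violation persists for small $\gamma>0$.

\end{document}
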